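\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}

\title{A short proof that motion planning\\ with pull moves is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ritt showed that it is $\NP$-hard to decide whether a robot that may pull
boxes, but not push them, can reach a goal cell. We give a short,
self-contained proof by a reduction from satisfiability that uses three tiles.
One board serves for Pull-$k$-F and PullPull-$k$-F, which allow fixed
obstacles, for every strength $k$. A stretched copy of it serves for Pull-$1$,
which has no fixed obstacles. No computer search is needed.
\end{abstract}

\section{Introduction}

In the pull variants of Sokoban a robot walks on a square grid and may drag
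boxes behind it. We consider the path version, which asks whether the robot can
reach a given cell. In Pull-$k$ it may drag up to $k$ boxes at a time, and any
number if $k=*$. In PullPull-$k$ a pull must go on as far as possible. The
suffix ``-F'' means that the board may contain fixed obstacles. Pulling is
always optional. Table~\ref{tab:status} lists the earlier results closest to
ours. Storage versions, and games with both pushing and pulling, are treated by
Pereira, Ritt and Buriol~\cite{PRB}.

\begin{table}[ht]
\centering
\caption{Earlier hardness proofs for the path version.}
\label{tab:status}
\smallskip\footnotesize
\begin{tabular}{llll}
\hline
Game type & Complexity & Reduction from & Reference\\
\hline
Pull-$k$-F, PullPull-$k$-F & $\NP$-hard & planar $3$-coloring & \cite{Ritt}\\
Pull-$1$ & $\NP$-hard & planar $3$-coloring & \cite{Ritt}\\
Pull-$1$-F, also with handles & $\NP$-hard & satisfiability & \cite{Temprano}\\
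Pull-$k$-F & $\PSPACE$-complete & constraint logic & \cite{Ani}\\
\hline
\end{tabular}
\end{table}

Ritt~\cite{Ritt} builds one-way, fork, XOR and NAND gadgets and appeals to the
reduction of Demaine et al.~\cite{DDHO}, which assembles them into three larger
gadgets along a planar Euler tour. For Pull-$1$ he checks the gadgets by
exhaustive simulation. Temprano~\cite{Temprano} uses no-return gadgets, an
outgoing and a returning wire for each occurrence of a literal, and composite
crossover, variable and clause gadgets. He remarks, without a proof, that his
construction can be adapted to boards without fixed obstacles. Ani et
al.~\cite{Ani} derive their stronger conclusion for Pull-$k$-F from the
hardness of planar asynchronous constraint logic, using diode, edge, corner,
AND and OR gadgets.

We reprove all the theorems of~\cite{Ritt} with one construction, using only
the $\NP$-hardness of satisfiability for formulas in conjunctive normal
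form~\cite{Cook}. The board is the incidence matrix of literals and clauses,
written out in tiles. There are no wires to route, no composite gadgets and no
no-return gadgets.

Several ingredients are known. Choosing literals that unlock a final corridor
is the scheme of~\cite{DDO,ADGV}, and a matrix layout was used for Push-$*$ by
Hoffmann~\cite{Hoffmann}. Temprano's crossovers already rely on boxes that
cannot be pulled from the other wire for lack of space, and one of them
protects only one of the two wires. His clauses, too, are opened by pulling a
box out of the final corridor. Replacing fixed obstacles by thick walls is
Ritt's idea. Our simplification comes from three further steps. A crossing
that protects only one wire is used to compute the disjunction in a clause. The
choice of a literal is enforced by a pigeonhole argument, which holds however
the robot returns to the gadget. Finally, corridors lie only on even rows and
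columns, so that a count of boxes replaces the simulation.

Section~\ref{sec:board} describes the board, Section~\ref{sec:main} treats
Pull-$1$-F, and Section~\ref{sec:variants} treats the variants.

\section{The reduction}
\label{sec:board}

We call fixed obstacles \emph{walls} and all other cells \emph{floor}. In one
step the robot moves to an adjacent free cell. It may take along the first few
boxes, at most $k$, of the unbroken line of boxes directly behind it, and each
of these advances by one cell. A \emph{solution} is a sequence of steps that
ends on the goal. A box that has just moved has the robot or another box
directly ahead of it. Hence:
\begin{equation}\tag{$\dagger$}\label{rule}
\text{\emph{No box is pulled onto a cell that has a wall directly ahead of it.}}
\end{equation}
In particular, no box is ever pulled onto a corner of a corridor.

Let $\varphi$ be a formula with variables $x_1,\dots,x_n$ and clauses
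$c_1,\dots,c_m$. Figure~\ref{fig:board} shows the tiles. We lay out a
$2n\times m$ array of \emph{crossing tiles}, with rows
$x_1,\bar x_1,\dots,x_n,\bar x_n$ and columns $c_1,\dots,c_m$. The two boxes
\texttt{C} of a tile are omitted exactly when its literal occurs in its clause.
To the left of each pair of rows $x_i,\bar x_i$ we put a \emph{fork tile}, and
below each column a \emph{door tile}. The lower left corner is filled as shown.
The start \texttt{S} lies in the first fork tile and the goal \texttt{G} in the
last door tile. Finally, we turn the rightmost column of cells into wall and
add a wall along the other three sides. The board has $O(nm)$ cells.

\begin{figure}[t]
\centering
\begin{minipage}{0.55\linewidth}
\small
\begin{verbatim}
S###  ########...#  ########...#
.###  ##########.#  ##########.#
.###  ########3..#  ########3..#
.###  ########.#.#  ########.#.#
.###  ########2..#  ########2..#
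.###  ########.#.#  ########.#.#
.###  ########1..#  ########1..#
.###  ########.###  ########C###
.#..  .#3.2.1R+R..  .#3.2.1R+R..
.#F#  .#.#.#.#.###  .#.#.#.#C###
.#.#  .......#.###  .......#.###
.#F#  ########.###  ########.###

..1#  ########...#  ########...#
.#.#  ##########.#  ##########.#
..2#  ########3..#  ########3..#
.#.#  ########.#.#  ########.#.#
..3#  ########2..#  ########2..#
.#F#  ########.#.#  ########.#.#
.#.#  ########1..#  ########1..#
.#F#  ########C###  ########.###
.#..  .#3.2.1R+R..  .#3.2.1R+R..
.###  .#.#.#.#C###  .#.#.#.#.###
.###  .......#.###  .......#.###
.###  ########.###  ########.###

.###  ######...###  ######...###
.###  ######.#####  ######.#####
.###  ####..D..###  ####..D..###
.###  ####.###.###  ####.###.###
....  .....###....  .....###..G.
\end{verbatim}
\end{minipage}
\caption{The tiles for the formula $(x_1)\wedge(\bar x_1)$, drawn apart: one
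fork, four crossings, two doors and the corner. Walls are marked \texttt{\#}.
The letters \texttt{F}, \texttt{R}, \texttt{C}, \texttt{D} are boxes. All other
cells are free.}
\label{fig:board}
\end{figure}

We name the parts of the floor as follows.
\begin{itemize}
\item The \emph{hall} runs straight down from \texttt{S}. From its lower end
the \emph{exit corridor} winds through the cells \texttt{D} to \texttt{G}.
\item The \emph{spine} of a fork is the vertical corridor with the four boxes
\texttt{F}. Three \emph{teeth} join it to the hall.
\item The \emph{center} \texttt{+} of a crossing separates a left, a right, an
upper and a lower part. The \emph{track of a literal} consists of the left and
right parts in its row, and the cell joining them to the spine. The
\emph{track of a clause} consists of the upper and lower parts in its column,
continued down to the cell above \texttt{D}.
\item A \emph{door} is a cell marked \texttt{D}. It has three straight
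\emph{arms}, each ending in a corner.
\end{itemize}

\section{Hardness of Pull-$1$-F}
\label{sec:main}

In this section $k=1$. We need one lemma for each tile.

\begin{lemma}\label{lem:cross}
If a track initially has boxes on both sides of a center, then the robot's
first step onto that track is not made from that center.
\end{lemma}

\begin{proof}
Until it has visited the track, the robot could pull one of the two boxes only
from the center, by stepping onto the other. So both stay in place.
\end{proof}

\begin{lemma}\label{lem:door}
The robot steps on a door only after it has visited two of its arms.
\end{lemma}

\begin{proof}
While the robot has visited only one arm, the box can be pulled only into that
arm, and by \eqref{rule} not onto its corner. So the box keeps the robot off
the door.
\end{proof}

\begin{lemma}\label{lem:fork}
In a solution, the robot visits at most one of the tracks of $x_i$
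and~$\bar x_i$.
\end{lemma}

\begin{proof}
By \eqref{rule}, no box is pulled into the hall, onto an end of the spine, or
from a tooth onto the spine. So no box enters the spine, and a box leaves it
only into an empty tooth, which it then blocks for good. The boxes on the spine
divide it into \emph{gaps}: two outer ones and, initially, three inner ones.
When a box leaves, its two gaps merge. Call a gap \emph{open} if an empty tooth
leads into it.

Once the robot has entered an inner gap, that gap, and any inner gap into which
it merges, is open. Indeed, the robot has to leave again, and can do so only
through an empty tooth. While it is outside, the gap does not shrink, so this
tooth still leads into the gap and stays empty.

Suppose that both tracks are visited. By Lemma~\ref{lem:cross} each is first
entered from the spine, so each outer gap is first entered through an empty
tooth. Consider the later of these two moments. For the outer gaps to reach the
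teeth, each of the four boxes must have been pulled towards the middle, by the
robot standing in the gap on that side of it. Hence all inner gaps are open,
and so is the outer gap just entered. If $t$ boxes lie in teeth, this makes
$4-t$ open gaps. But only $3-t$ teeth are empty, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Pull-$1$-F is $\NP$-hard.
\end{theorem}

\begin{proof}
We show that the board has a solution if and only if $\varphi$ is satisfiable.

Take a solution. By Lemma~\ref{lem:fork} there is an assignment that makes
every literal with a visited track true. Fix a clause $c_j$. To reach the goal,
the robot must step on door $j$ or a later door; consider the first such step.
Until then it has not been in the exit corridor to the right of door $j$, so it
has visited at most one arm of each later door. By Lemma~\ref{lem:door} the
step is onto door $j$, and the robot has already visited the upper arm of this
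door, which is part of the track of $c_j$. Thus it first entered that track
from a center, and it came to this center from the track of a literal. This
literal is true, and by Lemma~\ref{lem:cross} it occurs in $c_j$.

Conversely, take a satisfying assignment. From a cell \texttt{1} the robot can
\emph{clear} the pair of boxes in front of it. It pulls the nearer box until
the robot stands on \texttt{3}, and returns to \texttt{1} by the side passages.
It then fetches the other box, pulls until it stands on \texttt{2}, and again
returns to \texttt{1}. The way through is now free in both directions. For the
lower pair of a fork, exchange \texttt{1} and \texttt{3}.

For each true literal, the robot clears the pair \texttt{F} leading to its
track, and then all pairs \texttt{R} of this track from left to right. For each
clause, it enters the track of the clause from the track of a true literal of
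that clause. It walks down, clearing the pairs \texttt{C} that it meets, pulls
the box \texttt{D} up by one cell, and walks back. Finally it follows the hall
and the exit corridor to the goal.
\end{proof}

\section{Hardness of variants}
\label{sec:variants}

With fixed obstacles, the same board works for every strength.

\begin{theorem}\label{thm:k}
Pull-$k$-F is $\NP$-hard for every $k\ge 1$ and for $k=*$.
\end{theorem}

\begin{proof}
The solution given above is still legal, so it suffices to check the three
lemmas. A free cell receives a box only after the robot has visited it. Hence
on an unvisited track the cells just beyond a pair of boxes stay free, and the
pair could still be pulled only from its center. By \eqref{rule}, no further
box enters a fork or the arms of a door. A door has a single box. In a fork, a
box in a tooth cannot move, and two boxes on the spine never become adjacent,
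since until then a gap shrinks only with the robot inside. So in doors and
forks every pull moves one box, and the proofs apply unchanged.
\end{proof}

In PullPull a pull, once begun, continues until the robot meets a wall or a
box.

\begin{theorem}
PullPull-$k$-F is $\NP$-hard for every $k\ge 1$ and for $k=*$.
\end{theorem}

\begin{proof}
Every PullPull solution is a Pull solution. Conversely, all pulls in the
solution of Theorem~\ref{thm:main} are maximal. On \texttt{3} the robot is
stopped by a wall or by the other pair \texttt{F}, on \texttt{2} by the box it
pulled before, and above a door by a wall.
\end{proof}

To do without fixed obstacles, we stretch the board.

\begin{theorem}\label{thm:free}
Pull-$1$ is $\NP$-hard.
\end{theorem}

\begin{proof}
Give \texttt{S} the coordinates $(0,0)$, and call the cells with two even
coordinates \emph{nodes}. The goal is a node. Figure~\ref{fig:board} shows that
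every cell with two odd coordinates is a wall, and that every floor cell with
one odd coordinate lies between two floor nodes. The four boundary walls lie in
odd rows and columns.

Let $N$ be the number of floor cells. Replace every odd row and every odd
column by $N+1$ copies of itself. A cell with exactly one odd coordinate
becomes a line of $N+1$ cells, which we call a \emph{floor link} or a
\emph{wall link}. A cell with two odd coordinates becomes a square block of
wall. Keep only one copy of each box, for \texttt{R} and \texttt{C} the one
next to the center. The new board has polynomial size. The arguments of
Section~\ref{sec:main} do not depend on the lengths of the corridors, so with
fixed walls it is solvable if and only if $\varphi$ is satisfiable.

Now replace every wall cell by a box. Solutions remain solutions. Conversely,
take a solution of this puzzle, and follow it until some wall link first
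becomes empty, or to its end if none does.

The robot moves along the lines formed by nodes and links, and pulls only boxes
on these lines. So the square blocks stay intact, and links have no side exits.
If the robot were inside a link with a box directly behind it and another box
ahead of it in that link, it could only draw the two closer together, and would
never reach the goal. Consequently, \emph{a box is pulled into a link only if
that link is empty}. Each floor link therefore holds at most one box, and the
whole floor holds at most $N$.

The robot cannot pass through a nonempty link. So it leaves the floor only for
excursions into a wall link, each of which returns to the node where it began.
No box enters a wall link, so all boxes taken out of wall links lie on the
floor. A wall link starts with $N+1$ boxes, hence none ever becomes empty, and
this description applies to the entire solution.

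An excursion moves none of the original boxes, since pulling one after it would
shut the robot in. Delete the excursions, and ignore the boxes that came from
walls. What remains is a solution with fixed walls.
\end{proof}

\section{Open questions}

Our proof does not settle Ritt's questions about Pull-$k$ for $k\ge2$ and about
PullPull-$k$ on boards without fixed obstacles. For $k\ge2$ an original box can
be pulled through a box taken from a wall, so the last step in the proof of
Theorem~\ref{thm:free} no longer applies. For PullPull, the pull that ends on
\texttt{2} is not maximal on the stretched board. Can the tiles be adapted to
these games? We also do not know whether Pull-$1$ is $\PSPACE$-hard.

\end{document}
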